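# MULTIPLIERS FOR HEAT EQUATIONS WITH POINTWISE CONTROL BOUNDS AND EXACT TARGETS: EXISTENCE FOR STATIONARY ANALYTIC POTENTIALS, GENERIC FAILURE ON THE DISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth plus convex cost is minimized subject to a linear heat equation with a potential, a distributed control with $|u|\le1$, and a prescribed final state. No constraint qualification is imposed, and adjoint states may blow up at the final time. If the potential is bounded, independent of time, and analytic on a ball in the control region, then a nontrivial multiplier exists for every reachable target, in every dimension. An arbitrarily small smooth potential can destroy this rule. On the unit disk, for Baire generic smooth time-dependent potentials vanishing to infinite order at the boundary, and for Baire generic reachable targets, exactly one admissible control reaches the target. It takes each of the values $\pm1$ on a set of positive measure in every open part of the control cylinder. The $L^1$- and $L^\infty$-minimum norm problems then admit no nontrivial adjoint multiplier, even locally.

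**Key words.** KKT conditions, regular point condition, heat equation, terminal constraint, bang-bang control

**AMS subject classifications.** 49K20, 90C46, 35K05, 35B05

## 1. Introduction.

This paper is concerned with multiplier rules for

$$\text{(P)}\qquad\begin{cases}\min\ F_0(u)+\displaystyle\int_{Q_\omega}h(u)\,dx\,dt\\[2mm] \text{subject to } y_u(T)=y_T,\quad u\in\mathcal C=\{u\in L^\infty(Q_\omega):|u|\le1\},\end{cases}$$

where $y_u$ solves

$$y_t-\Delta y+ay=\chi_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $\omega\subset\Omega$ is open and nonempty, $Q=\Omega\times(0,T)$, and $Q_\omega=\omega\times(0,T)$. Further $a\in L^\infty(Q)$, $y_0\in L^2(\Omega)$, $F_0\in C^1(L^2(Q_\omega),\mathbb R)$, and $h:\mathbb R\to\mathbb R$ is convex. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$, and $\mathcal R=\{y_u(T):u\in\mathcal C\}$ is the reachable set.

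Problem (P) is one of the smooth plus convex programs studied by Ito and Kunisch [IK]. In their theory, as in [ZK], a regular point condition guarantees nontrivial multipliers for an infinite-dimensional equality constraint. Finite codimensionality plays the same role in [LY, LLZZ]. These conditions fail for (P) in $L^2(\Omega)$, because $\mathcal R$ is compact.

The established remedy is to give up the terminal value of the adjoint variable. By an *adjoint state* we mean a function $p\in C([0,T);L^2(\Omega))$ solving $-p_t-\Delta p+ap=0$ with zero boundary values. A *weak multiplier* at $u^*$ consists of a number $\lambda_0\ge0$ and an adjoint state $p$ such that, a.e. in $Q_\omega$,

$$\lambda_0\big(F_0'(u^*)(v-u^*)+h(v)-h(u^*)\big)+p\,(v-u^*)\ge0\quad\text{for all }v\in[-1,1].\tag{1.1}$$

It is nontrivial if $(\lambda_0,p)\ne0$. Rules of this kind are known for time and norm optimal problems under conditions on the target, above all for the target zero, where null controllability supplies an interior point; see [F, WXZ, WWXZ]. For time optimal control with pointwise bounds see also [KW].

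We ask whether any qualification is still needed once the adjoint state may blow up. The answer depends on the potential.

* If $a$ is independent of time and analytic on a ball in $\omega$, then every local solution of (P) has a nontrivial weak multiplier (Theorem 2.1). This includes $a=0$.
* If $\Omega$ is the unit disk, then the rule fails for the $L^1$-cost, for generic $a(x,t)$ in a Fréchet space of smooth potentials and generic $y_T\in\mathcal R$ (Theorems 4.2 and 5.1). It fails even for $\omega=\Omega$, and even if (1.1) is required only on some open subset of $Q_\omega$.

We know of no earlier version of either statement. Both come from a question about signs. Approximate multipliers for (P) have, up to a bounded error, a sign dictated by $u^*$. In the first case rapidly decaying solutions cannot follow a fixed sign pattern, and this gives compactness. In the second case they can follow any pattern outside a set of small measure (Theorem 4.1). We do not decide the case of general smooth time-independent potentials, nor that of nonanalytic potentials for $n=1$.

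The positive result adapts the argument by which Donnelly and Fefferman [DF] proved that eigenfunctions on analytic manifolds take both signs on sets of comparable volume. The negative result uses local solutions with complex phase, which go back to Hörmander [H], and absorbs gluing errors into a potential, as Meshkov [M] did. Corrugating an exponential envelope and realizing it by a random sum of local solutions is a scheme that we recall from the counterexamples to Yau's nodal bound in [O]. The additional step here is to fill almost all of space-time with regions where a single nonoscillating solution dominates.

Section 2 treats analytic potentials. Section 3 constructs the envelopes, and section 4 turns them into solutions for smooth potentials. Sections 5 and 6 contain the consequences for $L^1$- and $L^\infty$-minimization. A lemma on holomorphic functions is proved in the appendix.

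## 2. Analytic potential case.

In this section we assume

$$\text{(H1)}\qquad a\in L^\infty(\Omega)\text{ is independent of }t\text{ and real analytic on some ball in }\omega .$$

THEOREM 2.1. *Let* (H1) *hold, and let $u^*$ be a local solution of* (P). *Then there is a nontrivial weak multiplier at $u^*$.*

The regular point condition is replaced by the following estimate. We use the reversed time $\tau=T-t$ and write $r^-=\max(-r,0)$.

PROPOSITION 2.1. *Let* (H1) *hold, let $\sigma:Q_\omega\to\{-1,1\}$ be measurable, and let $0<\tau_1<T$. There is $C$ such that every solution $q\in C([0,T];L^2(\Omega))$ of $q_\tau-\Delta q+aq=0$ with zero boundary values satisfies*

$$\|q(\tau_1)\|\le C\Big(\|q(T)\|+\int_{Q_\omega}(\sigma q)^-\Big).\tag{2.1}$$

*Proof.* After multiplying $q$ by an exponential in $\tau$ we may assume $a\ge0$. Let $q\neq0$. By the eigenfunction expansion, $\Lambda(\tau)=-\frac d{d\tau}\log\|q(\tau)\|$ is positive, and either constant or strictly decreasing. We normalize $\|q(\tau_1)\|=1$ and may assume $\int(\sigma q)^-\le1$. Since $\|q(\tau_1)\|\le e^{T\Lambda(\tau_1)}\|q(T)\|$, it suffices to bound $K_0=\Lambda(\tau_1)^{1/2}$ independently of $q$. Suppose that $K_0$ is large.

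Fix a ball $B$ with closure in the ball of (H1). The observability inequality [FZ] gives, for small $\delta>0$,

$$\|q(\tau+\delta)\|\le e^{C/\delta}\max_{\bar B\times[\tau,\tau+\delta]}|q|.\tag{2.2}$$

Let $(\lambda_j,\phi_j)$ be the normalized eigenpairs of $-\Delta+a$. The functions $e^{\sqrt{\lambda_j}x_{n+1}}\phi_j(x)$ all solve the same elliptic equation, whose coefficients are analytic near $\bar B\times\mathbb R$. By interior analyticity [MN], the $\phi_j$ extend holomorphically to a complex $5\rho$-neighborhood of $B$, with bound $Ce^{\sqrt{\lambda_j}}$. We take $\rho$ so small that the real points of this neighborhood lie in $\omega$. The Cauchy–Schwarz inequality and Weyl's law give there

$$|q(x,\tau)|\le e^{C/\delta}\|q(\operatorname{Re}\tau-\delta)\|\qquad(\tau\in\mathbb C,\ \operatorname{Re}\tau>\delta).\tag{2.3}$$

*Step 1: intervals of almost constant decay rate.* Constants $A\ge2$ and $N\ge10A$ will be fixed independently of $q$. Call $\tau_0$ good if, with $K=\Lambda(\tau_0)^{1/2}$, the interval $J=[\tau_0-N/K,\tau_0+N/K]$ lies in $(0,\tau_1)$ and $|\Lambda-K^2|\le K^2/A$ on $J$.

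Put $b=1+1/A$. A point of $(0,\tau_1)$ that is not good lies within $N/K_0$ of an endpoint, or within $Nb^{(1-j)/2}/K_0$ of the point where $\Lambda=b^jK_0^2$, for some $j\ge0$. These points form a set of measure $O(1/K_0)$. By the Vitali covering lemma there are disjoint intervals $J$ with good centers and total length at least $\tau_1/10$.

*Step 2: sign changes.* Let $\tau_0$ be good. Then

$$\big|\log\|q(\tau_0+t/K)\|-\log\|q(\tau_0)\|+Kt\big|\le10K\qquad(|t|\le10A).$$

By (2.2) there is $(x_0,\tau_0')\in\bar B\times[\tau_0,\tau_0+1/K]$ with $|q(x_0,\tau_0')|\ge e^{-CK}\|q(\tau_0)\|$. Set

$$\Psi(\xi,t)=e^{KAt}\,q(x_0+\rho\xi,\tau_0'+At/K)/\|q(\tau_0)\|.$$

By (2.3), $|\Psi|\le e^{C_0K}$ on the ball of radius $5$ in $\mathbb C^{n+1}$, and $|\Psi(0)|\ge e^{-C_0K}$. Here $C_0$ is independent of $A$ and $N$.

Fix $R\ge2$ so large that $\varphi(y)=(1-|y|^2/R^2)_+^4$ satisfies $\Delta\varphi+\varphi\ge\varphi/2$. We apply Lemma 7.1 with radius $2R/\rho+1$. For half of the real points $(\xi,t)$ of the unit ball, the corresponding point $(x,\tau)$ has two properties. First,

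$$|q(x,\tau)|\ge e^{-(C_1+A)K}\|q(\tau_0)\|.\tag{2.4}$$

Second, the function $w(y,\theta)=e^\theta q(x+y/K,\tau+\theta/K^2)/q(x,\tau)$ is holomorphic and bounded by $C_1$ for $|y|\le2R$, $|\theta|\le A$. The constant $C_1$ is independent of $A$ and $N$.

We have $w_\theta=\Delta w+w-K^{-2}aw$. At $\theta=0$ and for real $|y|\le R+1$, Cauchy's estimates therefore give

$$w(0)=1,\qquad|\nabla w|\le C,\qquad|\Delta w+w|\le C(A^{-1}+K^{-2}).$$

Hence $\int w\,(\Delta\varphi+\varphi)\,dy=O(A^{-1}+K^{-2})$. The weight is nonnegative, and a neighborhood of $0$ contributes a fixed positive amount. We now fix $A$ large. It follows that there is $c>0$ such that $w(\cdot,0)\ge c$ on one ball of radius $c$ in $\{|y|<R+1\}$, and $w(\cdot,0)\le-c$ on another.

Since $\|q(\tau_0)\|\ge e^{NK/2}$, we can next fix $N$ so that (2.4) yields $|q(x,\tau)|\ge e^{K_0}$.

*Step 3: comparison with $\sigma$.* On one of the two balls the sign of $q$ is opposite to $\sigma(x,\tau)$. Consequently

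$$\int_{|y|<2R}\Big(|\sigma(x+y/K,\tau)-\sigma(x,\tau)|+e^{-K_0}(\sigma q)^-(x+y/K,\tau)\Big)dy\ge c'>0 .$$

This holds on a subset of $B'\times J$ of measure at least $c|J|$, where $B'$ is the $\rho$-neighborhood of $B$. Integrating over this subset and summing over the intervals of Step 1, we obtain

$$c''\le\int_0^T\sup_{|\eta|\le2R/K_0}\int_{B'}|\sigma(x+\eta,\tau)-\sigma(x,\tau)|\,dx\,d\tau+e^{-K_0},$$

with $c''>0$ independent of $q$. The right-hand side tends to zero as $K_0\to\infty$, by continuity of translations and dominated convergence. Thus $K_0$ is bounded. ∎

*Proof of Theorem 2.1.* Put $g=F_0'(u^*)$. The feasible set is convex, so $u^*$ minimizes $\tilde F(u)=\int(gu+h(u))$ over it. Since $\mathcal C$ is weakly compact, the minimax theorem [S] gives

$$\sup_{\mu\in L^2(\Omega)}\ \min_{u\in\mathcal C}\ \big[\tilde F(u)+(\mu,y_u(T)-y_T)\big]=\tilde F(u^*).$$

Take a maximizing sequence $\mu_k$, and let $p_k$ be the adjoint states with $p_k(T)=\mu_k$. Since $(\mu_k,y_u(T)-y_T)=\int p_k(u-u^*)$, the nonnegative functions

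$$r_k=\max_{|v|\le1}\big[(g+p_k)(u^*-v)+h(u^*)-h(v)\big]$$

tend to zero in $L^1(Q_\omega)$.

Let $\sigma=1$ where $u^*<0$, and $\sigma=-1$ elsewhere. The choice $v=u^*+\sigma$ shows that $(\sigma p_k)^-\le r_k+|g|+C$. By (2.1),

$$\|p_k(t)\|\le C_t(1+\|p_k(0)\|)\qquad(0<t<T).$$

Set $\alpha_k=(1+\|p_k(0)\|)^{-1}$. By parabolic smoothing, a subsequence of $(\alpha_k,\alpha_kp_k)$ converges to some $(\lambda_0,p)$ in $\mathbb R\times C([0,T'];L^2(\Omega))$ for every $T'<T$. Then $p$ is an adjoint state and $\lambda_0+\|p(0)\|=1$. Finally $\alpha_kr_k\to0$ gives (1.1). ∎

## 3. Exponential profiles.

We now work in two space dimensions. A function $e^{K\Phi(x,K\tau)}$ solves the heat equation to leading order in $K$ if

$$\Phi_s=\nabla\Phi\cdot\nabla\Phi.\tag{3.1}$$

Here $z=(x,s)\in\mathbb R^2\times\mathbb R$. The symbol $\nabla$ refers to $x$, and $D$ to $z$. We identify $\nu\in\mathbb R^2$ with $(\nu,0)$. A *real phase* is a real affine solution $\ell=k\cdot x+|k|^2s+c$ of (3.1). Our aim is an envelope that can be touched from below by real parts of solutions of (3.1), and that equals a real phase on most of its domain.

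DEFINITION 3.1. *For a smooth real function $W$ and a unit vector $\nu\in\mathbb R^2$ put*

$$\kappa=|\nabla W|^2-W_s,\qquad V=(-2\nabla W,1),\qquad\beta(W,\nu)=D^2W(V,V)+4\kappa\,D^2W(\nu,\nu).$$

*We call $W$ strict at a point if $\kappa>0$ and $\beta(W,\nu)>0$ for some $\nu$. We call it fully strict if this holds for all $\nu$.*

Both notions, and the class of real phases, are invariant under translations, under addition of constants, and under

$$W\mapsto\alpha\lambda\,W\Big(\frac{x+2ks}\lambda,\frac{\alpha s}\lambda\Big)+k\cdot x+|k|^2s\qquad(\alpha,\lambda>0,\ k\in\mathbb R^2).\tag{3.2}$$

Indeed, (3.2) multiplies $\kappa$ by $\alpha^2$ and $\beta$ by $\alpha^3/\lambda$. The change of variables is linear, so it preserves ratios of volumes.

LEMMA 3.1. *Let $W$ be strict at $0$. There are $\zeta\in\mathbb C^2$ and a complex symmetric matrix $H$ with the following property. The second order Taylor polynomial $\Phi^{(2)}$ of the solution of* (3.1) *with $\Phi(x,0)=W(0)+\zeta\cdot x+\frac12x^THx$ satisfies $\operatorname{Re}\Phi^{(2)}\le W-c|z|^2$ near $0$, with $c>0$. The constants and the bounds on $\zeta,H$ are uniform on compact sets of strict points.*

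*Proof.* Choose $\nu$ with $\beta(W,\nu)>0$, and put $\xi=\sqrt\kappa\,\nu$ and $\zeta=\nabla W+i\xi$. Then $\operatorname{Re}\zeta\cdot\zeta=W_s$, so the linear terms agree. The quadratic part of $\Phi$ is $\frac12(x+2s\zeta)^TH(x+2s\zeta)$. With $z=X+sV$, $X\in\mathbb R^2$, and $H=H_1+iH_2$, its real part is

$$\tfrac12X^TH_1X-2s\,X^TH_2\xi-2s^2\xi^TH_1\xi .$$

Take $H_1=\nabla^2W-\epsilon I$. Since $\xi\ne0$, there is a symmetric $H_2$ with $-2X^TH_2\xi=D^2W(X,V)$ for all $X$. The quadratic part of $W-\operatorname{Re}\Phi$ is then $\frac12\epsilon|X|^2+\frac12(\beta-4\epsilon\kappa)s^2$. This is positive definite for small $\epsilon>0$. ∎

DEFINITION 3.2. *A profile is a continuous function $W$ together with a locally finite family of disjoint compact sets, called lakes, such that:*

(a) *for each lake $L$ there are a real phase $\ell$ and a neighborhood $U$ of $L$ with $W=\ell$ on $L$ and $W>\ell$ on $U\setminus L$;*

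(b) *near each point there are finitely many strict functions $W_i\le W$ such that $W=\max_iW_i$ outside the lakes.*

A profile is locally Lipschitz. The next two lemmas create lakes inside a strict function.

LEMMA 3.2. *Let $W$ be strict at $z_0$. In every sufficiently small ball centered at $z_0$, $W$ can be changed on a compact subset so that it remains smooth and strict, and is fully strict on at least a quarter of the ball.*

*Proof.* Choose $\nu$ with $\beta(W,\nu)>0$ at $z_0$. Let $\theta\neq0$ be a linear form on $\mathbb R^3$ that vanishes on $\nu$ and on $V(z_0)$. Its only zeros on the unit circle of $\mathbb R^2$ are $\pm\nu$. We can therefore fix $A$ such that, at $z_0$,

$$\beta(W,\mu)+2A\kappa\,\theta(\mu)^2>0\quad\text{for all unit vectors }\mu .$$

In a small ball this inequality persists, and also $\beta(W,\nu)>A\theta(V)^2$.

Let $0\le\chi\le1$ be a cutoff equal to $1$ on nine tenths of the ball, and put $W_\delta=W+A\delta^2\chi\cos(\theta/\delta)$. Then $DW_\delta=DW+O(\delta)$ and

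$$\beta(W_\delta,\mu)=\beta(W,\mu)-A\chi\cos(\theta/\delta)\big(\theta(V)^2+4\kappa\,\theta(\mu)^2\big)+O(\delta).$$

For small $\delta$ this is positive everywhere if $\mu=\nu$. It is positive for all $\mu$ where $\chi=1$ and $\cos(\theta/\delta)<-\frac12$. The latter set fills at least a quarter of the ball. ∎

LEMMA 3.3. *There is an absolute constant $c_0>0$ with the following property. Let $W$ be fully strict at $z_0$. In every sufficiently small ball centered at $z_0$, $W$ can be changed on a compact subset into a profile whose lakes fill at least the fraction $c_0$ of the ball. The lakes have null boundaries, and the new function is smooth and strict outside the lakes and a compact null set.*

*Proof. Step 1: one lake.* On $B_0=\{|x|\le10,\ |s|\le10\}$ consider

$$Y=|x|^2-s,\qquad Z=4x_1+\tfrac12x_2^2-1+7s-s^2 .$$

For $s>-1$ the function $Z$ is strict, since $\kappa=9+x_2^2+2s>7$ and $\beta(Z,(0,1))=4x_2^2-2+4\kappa$. Moreover

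$$Y-Z=(x_1-2)^2+\tfrac12x_2^2+(s-4)^2-19 .$$

Thus $\{Z\ge Y\}$ is a solid ellipsoid contained in $\{s>-1\}$ and in the interior of $B_0$.

On the boundary of $B_1=\{|x|\le2,\ |s|\le1\}$ we have $\max(Y,Z)>0.2$. Indeed, $Y>0.2$ there unless $s=1$ and $|x|\le1.1$, and in that case $Z\ge0.6$. At $x=0$, $s=0.1$, both functions are negative.

Now let $Y'$ be strict and sufficiently close to $Y$ in $C^1(B_0)$. Put

$$L=\{z\in B_1:\max(Y',Z)\le0\}.$$

The function equal to $0$ on $L$ and to $\max(Y',Z)$ elsewhere is a profile with lake $L$. It agrees with $Y'$ near $\partial B_0$, and $L$ contains a fixed ball. The sets $\partial L$ and $\{Y'=Z\}$ lie in regular level sets, so they are null.

*Step 2: a thin well.* Fix $\lambda>0$ and a smooth function $f$ on $[0,\infty)$ with

$$f(\rho)=f(0)+\rho^2/\lambda\ \ (\rho\le11\lambda),\qquad f'>0\text{ on }(0,1),\qquad f=0\text{ on }[1,\infty),\qquad\rho f''\ge-1 .$$

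This is possible for small $\lambda$, because $\int_0^1d\rho/\rho=\infty$. Fix also a smooth $0\le g\le1$ that is positive exactly on $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.

By (3.2) we may assume $z_0=0$ and $DW(0)=(0,0,-1)$. The given balls become homothetic ellipsoids. If the radius of the ball is a sufficiently large fixed multiple of $\sqrt R$, then half of the ellipsoid can be filled with disjoint translates of the cylinder $\{|x|\le R,\ |s|\le\sqrt R\}$. On all these cylinders

$$DW=(0,0,-1)+O(\sqrt R),\qquad D^2W=D^2W(0)+O(\sqrt R).$$

In each cylinder, using coordinates centered there, replace $W$ by

$$W_R=W+R\,g(s/\sqrt R)\,f(|x|/R).$$

We claim that $W_R$ is strict for small $R$. Put $\rho=|x|/R$ and $\gamma=gf'/\rho\ge0$. Let $\nu$ be the angular unit vector, chosen arbitrarily on the axis. Let $b_1,b_2=O(\sqrt R)$ be the radial and angular components of $\nabla W$. For $W_R$ we have $\kappa=1+g^2f'^2+O(\sqrt R)$. The Hessian of the added term contributes to $\beta(W_R,\nu)$ the amount

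$$\frac{4g}R\Big(f''(gf'+b_1)^2+\frac{f'}\rho(\kappa+b_2^2)\Big)-\frac{4g'f'}{\sqrt R}(gf'+b_1)+g''f .$$

This equals

$$\frac{4\gamma}R\Big(1+g^2f'^2+\rho g^2f'f''+O(\sqrt R)\Big)+O(\Gamma),\qquad\Gamma=|gf''|+|g'f'|+|g''f| .$$

The first three terms in the bracket sum to at least $1+(gf')^2-gf'\ge\frac34$. The Hessian of $W$ contributes at least $\beta_0-C\gamma-C\sqrt R$, where $\beta_0=\min_\mu\beta(W,\mu)(0)>0$ by full strictness. Hence

$$\beta(W_R,\nu)\ge2\gamma/R+\beta_0-C(\gamma+\Gamma+\sqrt R).$$

As functions of $(\rho,s/\sqrt R)\in[0,1]\times[-1,1]$, both $\gamma$ and $\Gamma$ are continuous and independent of $R$, and $\Gamma$ vanishes wherever $\gamma$ does. Therefore $C\Gamma\le\beta_0/2+C'\gamma$, and the claim follows.

*Step 3: many lakes.* Let $z_j$ be points on the axis of a cylinder with $|s|\le\sqrt R/4$ and spacing $21\lambda R$. The strict functions

$$\big(W_R(z_j+\lambda Rz)-W_R(z_j)\big)/(\lambda R)$$

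equal $Y+O(\sqrt R)$ in $C^1(B_0)$. Step 1 therefore applies in each of the disjoint sets $z_j+\lambda RB_0$. It produces at least $cR^{-1/2}$ lakes, each of volume at least $cR^3$, with an absolute constant $c$. The cylinder has volume $2\pi R^{5/2}$, which proves the lemma. ∎

PROPOSITION 3.1. *Let $r_0,\eta,\epsilon,d>0$. There is a profile $W$ on $\mathbb R^3$ such that $W=\eta|x|^2-s$ for $|x|\ge r_0$, and such that $W+s$ and the family of lakes are $1$-periodic in $s$. The lakes lie in $\{|x|<r_0\}$ and have diameter less than $d$. Their interiors cover $O_0=\{|x|<r_0\}\times(0,1)$ up to measure $\epsilon$.*

*Proof.* Start from $\eta|x|^2-s$, which is strict. Suppose that the current profile is smooth and strict on an open set $O_k\subset O_0$ disjoint from the lakes, and that the interiors of the lakes cover $O_0\setminus O_k$ up to a null set.

By Vitali's covering theorem, we can apply Lemma 3.2 in finitely many disjoint balls filling half of $O_k$. We then apply Lemma 3.3 in finitely many disjoint balls of diameter less than $d$ that fill half of the fully strict part of $O_k$. All changes take place in a compact subset of $O_k$, so (a) and (b) persist elsewhere.

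Remove from $O_k$ the new lakes and the compact null sets of Lemma 3.3. The resulting open set $O_{k+1}$ has the same properties, and $|O_{k+1}|\le(1-c_0/16)|O_k|$. We stop when $|O_k|<\epsilon$ and repeat the changes periodically. ∎

## 4. Smooth potential case.

In this section we assume

$$\text{(H2)}\qquad\Omega\text{ is the unit disk in }\mathbb R^2 .$$

Let $\mathcal A_0$ consist of the functions in $C^\infty(\bar Q)$ that vanish near $\partial\Omega\times[0,T]$. Its closure $\mathcal A$ in $C^\infty(\bar Q)$ is the Fréchet space of smooth functions that vanish to infinite order there.

THEOREM 4.1. *Let* (H2) *hold. Let $a_0\in\mathcal A_0$, $m\in\mathbb N$, $\epsilon>0$, and let $\sigma:Q\to\{-1,1\}$ be measurable. There are $a\in\mathcal A_0$ and a solution $q\in C^\infty(\bar Q)$ of $q_\tau-\Delta q+aq=0$ with zero boundary values such that*

$$|a-a_0|_{C^m(\bar Q)}<\epsilon,\qquad|\{\sigma q\le0\}|<\epsilon .$$

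*Proof.* It suffices to bound the measure by a fixed multiple of $\epsilon$. Write $r=|x|$. Choose $r_0<r_1<\dots<r_5<1$ such that $1-r_0<\epsilon$ and $a_0$ extends to a function in $C_c^\infty(\{r<r_0\}\times\mathbb R)$. Put

$$\mathcal L=\partial_\tau-\Delta+a_0,\qquad G=\{r<r_5,\ -1<\tau<T+1\}.$$

Derivatives $\partial^\alpha$ refer to $(x,\tau)$. The construction depends on a large integer $M$ and on a parameter $K$, which is taken large after $M$. Constants $c,C$ may depend on $M$ and $\alpha$, but not on $K$.

*Step 1: the solution near the boundary.* Let $K$ be the first positive zero of the Bessel function $J_l$. Then $K/l\to1$ as $l\to\infty$. In polar coordinates put

$$b=\frac{J_l(Kr)}{J_l(Kr_2)}\,e^{il\vartheta-K^2\tau}.$$

This function solves the heat equation and vanishes for $r=1$. The quantity $\varrho=r\partial_r\log J_l(Kr)$ satisfies $r\varrho'=l^2-K^2r^2-\varrho^2$ and $\varrho(0)=l$. Comparison gives $(l^2-K^2r^2)^{1/2}\le\varrho\le l$ for $Kr<l$. Hence there is $\eta>0$ such that, for large $l$,

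$$|b|\le e^{-K^2\tau-2\eta K}\ \ (r_0\le r\le r_1),\qquad|b|\ge e^{-K^2\tau+2\eta K}\ \ (r_3\le r\le r_5).\tag{4.1}$$

By Bessel's equation, also $|\partial^\alpha b|\le CK^{2|\alpha|}|b|$ for $r_0\le r\le r_5$.

By Lusin's theorem, $\sigma$ agrees outside a set of measure $\epsilon$ with a uniformly continuous function $\tilde\sigma$ on $\mathbb R^3$. Choose $d$ such that $\tilde\sigma$ oscillates by less than $1$ on sets of diameter $d$. Take $W$ from Proposition 3.1. We identify $(x,\tau)$ with $z=(x,K\tau)$. For each lake $L$ let $\sigma_L\in\{\pm1\}$ be the sign of $\tilde\sigma$ at some point of $L$, chosen arbitrarily if that value is zero.

Define $E_1=e^{KW}$. On $G$ put $E=E_1$ for $r\le r_0$ and $E=\max(E_1,|b|)$ for $r\ge r_0$. Then $\log E$ is Lipschitz in $(x,\tau)$ with constant $CK^2$.

*Step 2: local solutions.* Let $e_0=0$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Consider first a point $z_0=(x_0,s_0)$ of $G$ outside the lakes. By (b), compactness, and periodicity, Lemma 3.1 applies with uniform constants to a strict function touching $W$ from below at $z_0$. For $j=0,1,2$ consider

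$$\Phi_s=\nabla\Phi\cdot\nabla\Phi+K^{-1}\Delta\Phi-K^{-2}a_0(x,s/K),\tag{4.2}$$

$$\Phi(x,s_0)=W(z_0)+(\zeta+e_j/K)\cdot(x-x_0)+\tfrac12(x-x_0)^TH(x-x_0).$$

These equations determine a formal Taylor series at $z_0$, by recursion on the power of $s-s_0$. Let $\Phi$ be its truncation at degree $M+1$. Its nonconstant coefficients are bounded uniformly in $z_0$ and $K$. Those of degree at most two differ by $O(1/K)$ from the ones in Lemma 3.1. Thus, on a ball of fixed radius about $z_0$,

$$\operatorname{Re}\Phi\le W-c|z-z_0|^2+C/K .$$

The residual in (4.2) is $O(|z-z_0|^M)$, and $\mathcal Le^{K\Phi}$ equals this residual times $K^2e^{K\Phi}$. Let $\psi$ be $e^{K\Phi}$ times a fixed cutoff in that ball, equal to $1$ near $z_0$. Then

$$|\partial^\alpha\psi|\le CK^{2|\alpha|}E_1,\qquad|\partial^\alpha\mathcal L\psi|\le CK^{2|\alpha|+2-M/2}E_1,\tag{4.3}$$

$$|\psi|\le Ce^{-cK|z-z_0|^2}E_1.\tag{4.4}$$

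We use these triples for $O(K^{31})$ centers $z_0$, forming a $K^{-10}$-net, in the variable $z$, of the part of $G$ outside the lakes.

Next let $L$ be a lake meeting $G$, with phase $\ell=k\cdot x+|k|^2s+c$. Choose the neighborhoods $U$ in (a) disjoint, bounded, and periodic. Let $\tau_L$ be such that $0<\tau-\tau_L\le C/K$ on $U$. Put $k_j=Kk+e_j$, and let $A_j$ be the bounded solution on $\mathbb R^2$ of

$$\partial_\tau A_j=\Delta A_j+2k_j\cdot\nabla A_j-a_0A_j,\qquad A_j(\cdot,\tau_L)=1 .$$

The maximum principle, applied to this equation and its $x$-derivatives, shows that $A_j-1$ and all its $x$-derivatives are $O(1/K)$ on $U$. The functions

$$A_j\exp\big(K\ell+e_j\cdot x+(2Kk\cdot e_j+|e_j|^2)(\tau-\tau_L)\big)$$

are annihilated by $\mathcal L$. On $U$ they are positive and comparable to $e^{K\ell}$. Multiply them by a cutoff in $z$ that is supported in $U$ and equals $1$ near $L$. Where the cutoff varies we have $W-\ell\ge c$. The three resulting functions $\psi$ therefore satisfy (4.3) as well.

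At each point of $G$ there is now a triple for which the $3\times3$ matrix with rows $(\psi,\nabla\psi)/E_1$ has entries $O(K)$ and determinant of modulus at least $c$. Indeed, at a center $z_0$ the rows are $(1,K\zeta+e_j)$, with determinant $1$, and they change by $O(K^{-8})$ within distance $K^{-10}$. In a lake the rows are $(1,Kk+e_j+O(1/K))$, up to factors bounded above and below.

*Step 3: superposition.* Put $q_1=\operatorname{Re}\sum c_\psi\psi$, with independent random coefficients. For the functions attached to centers, $c_\psi$ is uniform in the complex unit disk. For those attached to a lake $L$, $\sigma_Lc_\psi$ is uniform in $[1,2]$.

At each point of $G$ the vector $(q_1,\nabla q_1)/E_1\in\mathbb R^3$ has a probability density bounded by $CK^3$. To see this, condition on all coefficients outside the triple just found. In the complex case the triple gives a vector in $\mathbb C^3$ of size $O(K)$ with bounded density, and we integrate out its imaginary part.

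Take radial cutoffs with $\chi_1=1$ for $r\le r_3$ and $\chi_1=0$ for $r\ge r_4$, and with $\chi_2=0$ for $r\le r_0$ and $\chi_2=1$ for $r\ge r_1$. Set

$$q_2=\chi_1q_1+\chi_2\operatorname{Re}b .$$

By (4.1), the terms in $\mathcal Lq_2$ containing derivatives of $\chi_1$ or $\chi_2$ are exponentially small relative to $E$. Thus $\mathcal Lq_2=0$ for $r\ge r_4$. For all values of the coefficients we have on $G$

$$|\partial^\alpha q_2|\le CK^{32+2|\alpha|}E,\qquad|\partial^\alpha\mathcal Lq_2|\le CK^{34+2|\alpha|-M/2}E.\tag{4.5}$$

*Step 4: nondegeneracy on a grid.* We claim that at every point of $G$

$$\operatorname{Prob}\big(|(q_2,\nabla q_2)|\le\mu E\big)\le CK^{108}\mu^3\qquad(0<\mu<\tfrac12).\tag{4.6}$$

If $E_1\ge K^{-35}E$, then $r<r_3$, and (4.6) follows from the density bound. Otherwise $r>r_1$ and $E=|b|$. Since $\partial_\vartheta\operatorname{Re}b=-l\operatorname{Im}b$, we then have $|(\operatorname{Re}b,\nabla\operatorname{Re}b)|\ge E$. The contribution of $\chi_1q_1$ is at most $CK^{34}E_1\le E/2$, so the probability is zero.

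Consider the cubes of a grid of side $K^{-2}$ in $(x,\tau)$ that meet $\{r\le r_4\}\times[0,T]$. The union $S$ of their faces has area $O(K^2)$. Put $\mu=K^{-185}$ and $\delta=\mu K^{-37}$. Then $S$ has a $\delta$-net with $O(K^{76}\mu^{-2})$ points. The sum of the probabilities (4.6) over this net is $O(1/K)$.

We fix coefficients for which none of these events occurs. The first estimate in (4.5) then gives

$$|(q_2,\nabla q_2)|\ge\tfrac12K^{-185}E\quad\text{within distance }\delta\text{ of }S.\tag{4.7}$$

*Step 5: an exact solution.* Call a function negligible if its derivatives $\partial^\alpha$ are bounded by $CK^{N_\alpha-M/2}E$, with exponents $N_\alpha$ independent of $M$. By (4.5), $\mathcal Lq_2$ is negligible.

For each cube, cut off $\mathcal Lq_2$ to the doubled cube, leaving it unchanged on the cube itself. Solve $\mathcal Lw$ equal to this function on $\mathbb R^2$, with $w=0$ at $\tau=-1$. The $C^j$-norm of $w$ is bounded by a constant times the $C^{2j}$-norm of the right-hand side. Since $E$ varies by a bounded factor on the doubled cube, $w$ is negligible on the cube.

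Multiply $w$ by a cutoff supported inside the cube and equal to $1$ at distance at least $\delta/2$ from its faces. Subtract all these functions from $q_2$, and call the result $q_3$. Then $q_3-q_2$ and $f=\mathcal Lq_3$ are negligible, and on $\bar Q$ the support of $f$ lies within $\delta/2$ of $S$. For large $M$, (4.7) holds for $q_3$ with $\frac14$ in place of $\frac12$. Hence

$$\phi=\frac f{2(q_3^2+|\nabla q_3|^2)},$$

extended by zero, is smooth on $\bar Q$, and $|\partial^\alpha\phi|\le CK^{N_\alpha-M/2}/E$ with new exponents independent of $M$.

Put $q=q_3+\phi q_3^2$. Since $f-2\phi|\nabla q_3|^2=2\phi q_3^2$, direct calculation gives

$$\mathcal Lq=g\,q_3,\qquad g=(\phi_\tau-\Delta\phi-a_0\phi+2\phi)q_3+2\phi f-4\nabla\phi\cdot\nabla q_3 .$$

We fix $M$ so large that $g$ and $\phi q_3$ are $O(1/K)$ in $C^m(\bar Q)$, and $|q_3-q_2|\le CE/K$. Then $q$ solves the required equation with

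$$a=a_0-\frac g{1+\phi q_3}.$$

Near $r=1$ we have $a=0$ and $q=\operatorname{Re}b$. Thus $a\in\mathcal A_0$, the boundary condition holds, and $|a-a_0|_{C^m}=O(1/K)$.

*Step 6: the sign.* Choose $d'>0$, independently of $K$, such that the points of the lakes at $z$-distance at least $d'$ from their complements cover $O_0$ up to measure $2\epsilon$. Consider such a point in a lake $L$. There $\chi_2=0$, and the functions attached to other lakes vanish. Those attached to centers are exponentially small by (4.4). Therefore $\sigma_Lq_2\ge cE$, and so $\sigma_Lq>0$.

If moreover $\sigma=\tilde\sigma$ at this point, then $\sigma=\sigma_L$. By periodicity, the remaining points of $Q$ have measure at most $C(T)\epsilon+O(1/K)$. ∎

Recall that a set is *residual* if its complement is a countable union of nowhere dense sets. Residual subsets of $\mathcal A$, and of the compact set $\mathcal R\subset L^2(\Omega)$, are dense.

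THEOREM 4.2. *Let* (H2) *hold. There is a residual set $\mathcal A_*\subset\mathcal A$ with the following property. For every $a\in\mathcal A_*$, every $\omega$, and every $y_0$, there is a residual set $\mathcal R_*\subset\mathcal R$ such that, for $y_T\in\mathcal R_*$:*

(i) *exactly one control $u^*\in\mathcal C$ satisfies $y_{u^*}(T)=y_T$;*

(ii) *$|u^*|=1$ a.e., and $u^*$ takes each of the values $\pm1$ on a set of positive measure in every nonempty open subset of $Q_\omega$.*

*Proof.* Let $\sigma$ range over a countable $L^1$-dense family of functions $Q\to\{\pm1\}$, and let $k\in\mathbb N$. Consider the potentials $a\in\mathcal A$ for which some adjoint state $p\in C([0,T];L^2(\Omega))$ satisfies $|\{\sigma p\le0\}|<1/k$. They form a dense set, by Theorem 4.1 and time reversal. The set is also open. Indeed, for fixed $p(T)$ the solution depends continuously on $a$ in $L^2(Q)$, and $|\{\sigma p\le0\}|$ is upper semicontinuous in $p$. Let $\mathcal A_*$ be the intersection of these sets.

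Fix $a\in\mathcal A_*$. Give $\mathcal C$ the weak* topology, with a compatible metric dominated by the $L^1$-distance. Then $\mathcal C$ is compact, controls with values $\pm1$ are dense in it, and $\mathcal Su=y_u(T)$ is continuous onto $\mathcal R$. By compactness the sets

$$\mathcal F_k=\{u\in\mathcal C:\operatorname{diam}\mathcal S^{-1}(\mathcal Su)\ge1/k\}$$

are closed.

To see that they are nowhere dense, let $\sigma$ be a control with values $\pm1$, and let $\epsilon>0$. Choose an adjoint state $p\in C([0,T];L^2(\Omega))$ with $|\{\sigma p\le0\}\cap Q_\omega|<\epsilon$, and put $u=\operatorname{sgn}p$. Then $|u-\sigma|_{L^1}\le2\epsilon$. If $v\in\mathcal C$ and $\mathcal Sv=\mathcal Su$, then

$$0=(p(T),\mathcal Su-\mathcal Sv)=\int_{Q_\omega}(|p|-pv).$$

Hence $v=u$ wherever $p\ne0$, and the fiber through $u$ has diameter at most $2\epsilon$.

The following sets are closed and nowhere dense as well, where $B$ ranges over a countable base of balls in $Q_\omega$:

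$$\{|u|_{L^1}\le|Q_\omega|-1/k\},\qquad\{u\ge0\text{ a.e. in }B\},\qquad\{u\le0\text{ a.e. in }B\}.$$

For the last two it suffices to change $u$ on a small part of $B$. A control outside all these sets and all $\mathcal F_k$ has properties (i) and (ii). By Baire's theorem such controls are dense.

Finally let $\mathcal F$ be any of the excluded sets. Suppose that the compact set $\mathcal S(\mathcal F)$ contains a nonempty relatively open subset of $\mathcal R$. Its preimage then contains a control outside $\mathcal F$ that is alone in its fiber, which is impossible. We can therefore take for $\mathcal R_*$ the complement of the union of the sets $\mathcal S(\mathcal F)$. ∎

## 5. $L^1$-minimum norm control.

The parabolic counterpart, on a fixed horizon, of the sparse control problem in [IK, section 4] is

$$\min\int_{Q_\omega}|u|\quad\text{subject to }y_u(T)=y_T,\ \ u\in\mathcal C.\tag{5.1}$$

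It has a solution for each $y_T\in\mathcal R$, by weak compactness.

THEOREM 5.1. (i) *Let $a=0$ and $y_T\in\mathcal R$. Then* (5.1) *has a unique solution $u^*$. There is a nontrivial weak multiplier with $\lambda_0\in\{0,1\}$, the set $\{|p|=\lambda_0\}$ is null, and*

$$u^*=\begin{cases}0&\text{where }|p|<\lambda_0,\\-\operatorname{sgn}p&\text{where }|p|>\lambda_0.\end{cases}\tag{5.2}$$

*If $u^*$ vanishes on a set of positive measure, then $\lambda_0=1$.*

(ii) *Let* (H2) *hold, $a\in\mathcal A_*$, and $y_T\in\mathcal R_*$. Then* (5.1) *has a unique solution, and this solution has no nontrivial weak multiplier. More strongly, suppose that $\lambda_0\ge0$, that $p$ is any continuous function on a nonempty open set $O\subset Q_\omega$, and that* (1.1) *holds a.e. in $O$. Then $\lambda_0=0$ and $p=0$ in $O$.*

*Proof.* (i) Theorem 2.1 applies to every solution, and (1.1) gives (5.2). For $a=0$ the argument for (2.3) applies near every point of $\Omega$, so $p$ is analytic in $Q$. If $\lambda_0=0$, then $p\not\equiv0$. If $\lambda_0=1$, then $p\not\equiv\pm1$ by the boundary condition. In both cases $\{|p|=\lambda_0\}$ is null. In particular, $\lambda_0=0$ implies $|u^*|=1$ a.e.

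Thus every solution takes only the values $0,\pm1$. The solution set is convex, so it consists of one element.

(ii) The solution is the control of Theorem 4.2. Taking $v=0$ in (1.1), we obtain $p\le-\lambda_0$ a.e. where $u^*=1$, and $p\ge\lambda_0$ a.e. where $u^*=-1$. By Theorem 4.2(ii) and continuity, both inequalities hold throughout $O$. Hence $\lambda_0=0$ and $p=0$ in $O$.

Adjoint states are smooth in $Q$. An adjoint state vanishing in $Q_\omega$ vanishes identically, by the observability inequality (2.2), which holds for all $a\in L^\infty(Q)$ [FZ]. ∎

## 6. $L^\infty$-norm minimization.

We finally consider

$$\min_{u\in L^\infty(Q_\omega)}|u|_{L^\infty}\quad\text{subject to }y_u(T)=y_T.\tag{6.1}$$

Its feasible set, if nonempty, is a translate of the infinite-dimensional space $\mathcal N$ of bounded controls that steer $0$ to $0$.

In [IK, section 5] a pointwise sign formula is obtained for such problems when the multiplier term is an integrable function. Whatever Banach space is chosen for the terminal constraint in (6.1), this term annihilates $\mathcal N$. Part (ii) below shows that it can happen that no choice of space gives a nonzero integrable term.

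THEOREM 6.1. (i) *Let* (H1) *hold, and suppose that* (6.1) *has a unique solution $u^*\ne0$. Then there is an adjoint state $p\ne0$ with $pu^*=-|u^*|_{L^\infty}|p|$ a.e. in $Q_\omega$.*

(ii) *Let* (H2) *hold, $a\in\mathcal A_*$, and $y_T\in\mathcal R_*$. Then* (6.1) *has a unique solution $u^*$, and $|u^*|_{L^\infty}=1$. Let $p$ be an adjoint state, or a function in $L^1(Q_\omega)$ annihilating $\mathcal N$. If $pu^*=-|p|$ a.e. in an open set $O\subset Q_\omega$, then $p=0$ in $O$.*

*Proof.* (i) By scaling we may assume $|u^*|_{L^\infty}=1$. Then $u^*$ is the only feasible point of (P). We apply Theorem 2.1 with $h=0$ and $F_0(u)=\int gu$, for a suitable $g\in L^2(Q_\omega)$.

If $|u^*|=1$ a.e., take $g=u^*$. Then (1.1) gives $pu^*\le-\lambda_0$. This yields the sign formula and, by nontriviality, $p\ne0$.

Otherwise take $g$ essentially unbounded on a compact subset of $\{|u^*|<1\}$. On that subset $\lambda_0g+p=0$ and $p$ is bounded. Hence $\lambda_0=0$, and (1.1) is the assertion.

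(ii) Uniqueness and the value of the norm follow from Theorem 4.2. For $\varphi\in C_c^\infty(Q_\omega)$, the control $\varphi_t-\Delta\varphi+a\varphi$ belongs to $\mathcal N$. In either case $p$ therefore solves the adjoint equation in $Q_\omega$ in the sense of distributions, and so it is smooth there. Theorem 4.2(ii) now gives both $p\le0$ and $p\ge0$ in $O$. ∎

## 7. Appendix.

The following is a pointwise version of a growth estimate from [DF].

LEMMA 7.1. *Given $d\in\mathbb N$ and $C_0,R>0$, there is $C_1$ such that the following holds for all large $K$. Let $\Psi$ be holomorphic in the ball of radius $5$ in $\mathbb C^d$, with $|\Psi|\le e^{C_0K}$ and $|\Psi(0)|\ge e^{-C_0K}$. Then, for $z$ in a set of at least half the measure of the real unit ball,*

$$|\Psi(z)|\ge e^{-C_1K},\qquad|\Psi(z+w)|\le C_1|\Psi(z)|\quad(w\in\mathbb C^d,\ |w|\le R/K).$$

*Proof.* First let $g$ be holomorphic in the disk $|t|<4$, with $|g|\le e^{CK}$, and with $|g|\ge e^{-CK}$ at some point of $[-1,1]$. By Jensen's formula and Harnack's inequality,

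$$g=e^{\phi}\prod_j(t-t_j)\quad\text{in }|t|<3,$$

with $O(K)$ factors and with $\operatorname{Re}\phi,\ \phi'=O(K)$ for $|t|\le2$. In particular $\int_{-1}^1|\log|g||\,dt=O(K)$.

Let $\epsilon>0$. Outside a subset of $[-1,1]$ of measure $\epsilon$ we have

$$\Big|\sum_j\frac1{t-t_j}\Big|\le C_\epsilon K,\qquad\sum_j\frac1{|t-t_j|^2}\le C_\epsilon K^2 .$$

The first bound follows from the weak type $(1,1)$ inequality for the Hilbert transform, applied to the Poisson kernels, or point masses, associated with the $t_j$. For the second, apply the Hardy–Littlewood maximal inequality to the counting measure of the points $\operatorname{Re}t_j$. It shows that the $j$th nearest zero is at distance at least $j/(C_\epsilon K)$.

Using $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, we obtain for these $t$

$$|g(t+w)|\le|g(t)|\exp\big(C_\epsilon(K|w|+K^2|w|^2)\big)\qquad(|w|\le1).\tag{7.1}$$

We return to $\Psi$. The integral bound on lines through $0$ shows that $|\Psi|\ge e^{-C_\epsilon K}$ on the real unit ball, outside a set of measure $\epsilon$. For each real direction $\theta$, apply (7.1) on all lines parallel to $\theta$ that meet the set where this lower bound holds. Fix $\epsilon$ small. By Fubini's theorem, half of the points $z$ satisfy the lower bound and also satisfy (7.1) for at least half of the directions.

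For such $z$, expand $\Psi(z+w/K)/\Psi(z)=\sum_mP_m(w)$ in homogeneous polynomials. For fixed $\rho\le K$, Cauchy's estimate gives $|P_m|\le C(\rho)\rho^{-m}$ on half of the real unit ball.

By the Remez inequality [BG] and Bernstein's growth estimate, a polynomial of degree $m$ that is bounded by $1$ on half of the real unit ball is bounded by $c_d^m$ on the complex unit ball. We choose $\rho=2c_dR$ and sum over $m$. ∎

## REFERENCES

[BG] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[DF] H. Donnelly and C. Fefferman, *Nodal sets of eigenfunctions on Riemannian manifolds*, Invent. Math., 93 (1988), pp. 161–183.

[F] H. O. Fattorini, *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*, North-Holland Math. Stud. 201, Elsevier, Amsterdam, 2005.

[FZ] E. Fernández-Cara and E. Zuazua, *The cost of approximate controllability for heat equations: The linear case*, Adv. Differential Equations, 5 (2000), pp. 465–514.

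[H] L. Hörmander, *Differential equations without solutions*, Math. Ann., 140 (1960), pp. 169–173.

[IK] K. Ito and K. Kunisch, *Karush–Kuhn–Tucker conditions for nonsmooth mathematical programming problems in function spaces*, SIAM J. Control Optim., 49 (2011), pp. 2133–2154.

[KW] K. Kunisch and L. Wang, *Time optimal control of the heat equation with pointwise control constraints*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 460–485.

[LY] X. Li and J. Yong, *Necessary conditions for optimal control of distributed parameter systems*, SIAM J. Control Optim., 29 (1991), pp. 895–908.

[LLZZ] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, preprint, arXiv:2102.00652.

[M] V. Z. Meshkov, *On the possible rate of decay at infinity of solutions of second order partial differential equations*, Math. USSR-Sb., 72 (1992), pp. 343–361.

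[MN] C. B. Morrey and L. Nirenberg, *On the analyticity of the solutions of linear elliptic systems of partial differential equations*, Comm. Pure Appl. Math., 10 (1957), pp. 271–290.

[O] OpenAI, *Smooth counterexamples to Yau's nodal upper bound in dimensions three and four*, preprint, 2026 (cited from memory; none of its results is used).

[S] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[WWXZ] G. Wang, L. Wang, Y. Xu, and Y. Zhang, *Time Optimal Control of Evolution Equations*, Birkhäuser, Cham, 2018.

[WXZ] G. Wang, Y. Xu, and Y. Zhang, *Attainable subspaces and the bang-bang property of time optimal controls for heat equations*, SIAM J. Control Optim., 53 (2015), pp. 592–621.

[ZK] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
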